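\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\let\eps=\varepsilon
\def\pr{\mathbf{P}}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\dl{\dim_{\log}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tendsd}{\xrightarrow{\ d\ }}

\title{On the exceptional sets in the estimation of the Hurst index and the diffusion coefficient of the fractional Gompertz diffusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the fractional Gompertz diffusion process with unknown Hurst index $H\in(1/2,1)$ and diffusion coefficient $\sigma>0$, observed at the times $k/n\in[0,1]$. We prove that an estimator of $H$ or $\sigma$ can have a limit law with variance below the efficiency bound only on a set of pairs $(H,\sigma)$ of Hausdorff dimension at most one. We then turn to the faster rates, $n^{-1/2}$ for $\ln\sigma$ and $(\sqrt n\ln n)^{-1}$ for $H$. For an arbitrary set of parameters we find the infimum of the variances for which normal confidence intervals of all levels can be asymptotically valid at each of its points. The largest sets for which this infimum is at most $v$ have the critical Hausdorff gauge $r/\ln^{\kappa}(1/r)$. Here $\kappa=(1+\sqrt{2v})/2$ if $v\ge1/2$, while for $v<1/2$ we have $\kappa=1$ in the case of $\sigma$ and $\kappa=0$ in the case of $H$.
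\end{abstract}

\section{Introduction}

The Hurst index $H$ and the diffusion coefficient $\sigma$ of an equation driven by the fractional Brownian motion (fBm) are both estimated from small increments of the solution. An increment over a step $1/n$ has size $\sigma n^{-H}$, so an error in $H$ enters the estimate of $\ln\sigma$ multiplied by $\ln n$. The aim of this paper is to determine on which sets of parameters this loss can be avoided.

We work with the fractional Gompertz diffusion process
\[
X_t=x_0+\int_0^t(\alpha X_u-\beta X_u\ln X_u)\,du+\sigma\int_0^tX_u\,dB^H_u,\qquad 0\le t\le1,
\]
where $x_0>0$, $\alpha\in\R$, $\beta\ne0$, $\sigma>0$ and $H\in(1/2,1)$. Its pathwise solution (see \cite{KM}) is $X=e^Z$, where
\begin{equation}\label{e:Z}
Z_t=\ln x_0+\int_0^t(\alpha-\beta Z_u)\,du+\sigma B^H_t .
\end{equation}

Kubilius and Melichov \cite{KM} compared several estimators of $H$ and $\sigma$ for this process. Their Theorem 3 states that if an estimator of the Hurst index satisfies
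\begin{equation}\label{e:hyp}
\sqrt n\,\ln n\,(\widehat H_n-H)\to0\qquad\text{a.s.},
\end{equation}
then the plug-in estimator built from the second order quadratic variation satisfies
\begin{equation}\label{e:clt}
\sqrt n\,(\widehat\sigma_n^{\,2}-\sigma^2)\tendsd\mathcal N(0,\sigma^4\varsigma_H^2).
\end{equation}
Here $\varsigma_H^2=2\sum_{j\in\Z}\rho_H^2(j)\ge2$, and $\rho_H$ is the autocorrelation of the second differences of the fBm. Thus $\sigma$ is estimated as if $H$ were known. Condition (\ref{e:hyp}) can be met by estimating $H$ on a much finer grid. We ask how far (\ref{e:hyp}) and (\ref{e:clt}) can hold when the estimators use the same $n$ observations.

The closest earlier results are of two kinds. For the fractional Gaussian noise, Kawai \cite{Ka} observed that the high-frequency Fisher information is asymptotically singular. Brouste and Fukasawa \cite{BF} proved local asymptotic normality and obtained local minimax bounds with the rates $n^{-1/2}$ for $H$ and $n^{-1/2}\ln n$ for $\sigma$; see \cite{FT} for efficient estimators and \cite{CH,Sz} for noisy observations. Such bounds concern the worst case over a neighbourhood, whereas (\ref{e:hyp}) and (\ref{e:clt}) are pointwise statements. The second kind is the theory of superefficiency. In regular models an estimator can beat the information bound only on a Lebesgue null set (Le Cam \cite{LC}, Bahadur \cite{Ba}, see also \cite{vdV}). For a scalar parameter Vovk \cite{Vo} showed that the set of points of superefficiency is countable.

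In our two-parameter model we first replace ``Lebesgue null'' by ``of Hausdorff dimension at most one''. We then characterize the sets on which the rates in (\ref{e:hyp}) and (\ref{e:clt}) are attainable, and compute their largest size as a function of the variance. The chords of such a set have to avoid a cone of directions. If this cone were fixed, the set would be a Lipschitz graph. Because of the factor $\ln n$ the cone turns as the chord gets shorter, and this makes room for sets of infinite length.

Some tools are borrowed. The two-point argument with a sample size adapted to the distance between the points is in the spirit of \cite{Ba,Vo}. Our estimators combine a selection rule of Hodges' type (see \cite{vdV}) with McShane's extension formula \cite{Mc}. The main example is a Venetian blind construction (see \cite{Fa}).

Section 2 states the results. Section 3 recalls the facts that we use, and Section 4 studies the law of the observations. The theorems are proved in Section 5. The non-random results on planar sets are proved in the Appendix.

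\section{Bounds for the estimators}

Put $s=\ln\sigma$ and $\theta=(H,s)\in\Theta=(1/2,1)\times\R$. An estimator is a sequence of measurable functions of $(X_{1/n},X_{2/n},\dots,X_1)$, and we write $\widehat s_n=\ln\widehat\sigma_n$. Limits in $n$ are taken along all positive integers. The constants $x_0,\alpha,\beta$ are fixed. The lower bounds allow the estimators to depend on them, while the estimators that we construct do not use them.

\subsection{The usual rates}

Write $\av g=\frac1{2\pi}\int_{-\pi}^\pi g(\omega)\,d\omega$. The fractional Gaussian noise has the spectral density
\[
f_H(\omega)=c_H|e^{i\omega}-1|^2\sum_{m\in\Z}|\omega+2\pi m|^{-1-2H},\qquad c_H=\Gamma(2H+1)\sin\pi H,
\]
and the efficiency bound of \cite{BF} is
\[
w(H)=2\big/\big\langle(\partial_H\ln f_H-\av{\partial_H\ln f_H})^2\big\rangle .
\]

\begin{thm}\label{t:one}
Let $\widehat H_n$ and $\widehat s_n$ be any estimators, and let $T_n(\theta)$ be either $\sqrt n(\widehat H_n-H)$ or $\frac{\sqrt n}{\ln n}(\widehat s_n-s)$. The set of $\theta\in\Theta$ at which $T_n(\theta)$ converges under $\pr_\theta$ to a law with variance less than $w(H)$ has Hausdorff dimension at most $1$.
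\end{thm}

In particular, $\widehat H_n-H=o_P(n^{-1/2})$ or $\widehat\sigma_n-\sigma=o_P(n^{-1/2}\ln n)$ can hold only on a set of dimension at most $1$. Constant estimators show that the value $1$ cannot be lowered.

\subsection{The faster rates}

In what follows $\star$ stands for either of the symbols $\sigma$ and $H$. Denote
\[
R^\sigma_n(\theta)=\sqrt n\,(\widehat s_n-s),\qquad R^H_n(\theta)=\sqrt n\,\ln n\,(\widehat H_n-H),
\]
and let $\bar\Phi$ be the standard normal tail. For $v>0$ consider the property
\begin{equation}\label{e:valid}
\limsup_{n\to\infty}\pr_\theta\big(|R^\star_n(\theta)|>x\big)\le2\bar\Phi(x/\sqrt v)\qquad\text{for all }x>0 .
\end{equation}
It says that the normal confidence intervals with variance $v$ are asymptotically valid at all levels. It holds whenever $R_n^\star(\theta)$ tends to a centered normal law with variance at most $v$. For $E\subset\Theta$ let $v_\star(E)$ be the infimum of those $v$ for which some estimator satisfies (\ref{e:valid}) at every $\theta\in E$. As usual, $\inf\emptyset=\infty$.

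A \emph{chord} of a planar set is a difference $d=(h,y)$ of two distinct points of the set. Put
\[
\ell(d)=2\ln(1/|d|),\qquad \tau_\sigma(d,\ell)=y,\qquad \tau_H(d,\ell)=h\ell .
\]
For $\lambda>0$, a set of diameter at most $1/2$ is \emph{of type $(\star,\lambda)$} if all its chords satisfy
\begin{equation}\label{e:type}
|\tau_\star(d,\ell(d))|\le\lambda\,|y-h\ell(d)| .
\end{equation}
Let $\lambda_\star(E)$ be the infimum of those $\lambda$ for which $E$ is a countable union of sets of type $(\star,\lambda)$.

\begin{thm}\label{t:two}
Let $E\subset\Theta$ be an arbitrary set and $\star\in\{\sigma,H\}$.
\begin{itemize}
\item[(a)] $v_\star(E)=\frac12\lambda_\star(E)^2$.
\item[(b)] An estimator for which $R_n^\star(\theta)$ is bounded in probability at every $\theta\in E$ exists if and only if $E$ is a countable union of sets of types $(\star,\lambda_k)$ with some $\lambda_k<\infty$.
\end{itemize}
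\end{thm}

For example, $(v_\sigma,v_H)=(1/2,0)$ on a line $H=\mathrm{const}$, and $(v_\sigma,v_H)=(0,1/2)$ on a line $s=\mathrm{const}$. So $1/2$ is the optimal variance for either parameter when the other one is known.

By Theorem \ref{t:one}, all the sets in (b) have Hausdorff dimension at most $1$, and a finer scale is needed to compare them. Let $\mathcal H_\kappa$ be the Hausdorff measure with the gauge $r/\ln^\kappa(1/r)$, and put
\[
\dl E=\inf\{\kappa>0:\mathcal H_\kappa(E)=0\}.
\]
Sets of $\sigma$-finite length have $\dl=0$.

\begin{thm}\label{t:three}
For every $v\ge0$,
\begin{align*}
\max\{\dl E:\ E\subset\Theta,\ v_\sigma(E)\le v\}&=\begin{cases}1,&v<1/2,\\ \frac12(1+\sqrt{2v}),&v\ge1/2,\end{cases}\\
\max\{\dl E:\ E\subset\Theta,\ v_H(E)\le v\}&=\begin{cases}0,&v<1/2,\\ \frac12(1+\sqrt{2v}),&v\ge1/2.\end{cases}
\end{align*}
\end{thm}

\begin{rem}
The upper bounds in Theorem \ref{t:three} apply to all asymptotically normal estimators. Their sharpness refers to the property (\ref{e:valid}) and to the infimum $v_\star$. We do not claim that this infimum is always attained, or that our estimators have normal limit laws.
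\end{rem}

\subsection{The plug-in estimator of the diffusion coefficient}

\begin{cor}\label{c:plug}
(a) For any estimator $\widehat H_n$, the set of $\theta$ at which (\ref{e:hyp}) holds, even in probability, lies on countably many graphs of Lipschitz functions $H=g(s)$. For each $\sigma$ it contains at most countably many values of $H$, and for Lebesgue almost every $H$ it contains no value of $\sigma$. Conversely, for any countable set of values of $H$ there is an estimator that satisfies (\ref{e:hyp}) for these values and all $\sigma$.

(b) For any estimator $\widehat\sigma_n$ and any interval $J\subset(1/2,1)$, the set of $\theta\in J\times\R$ at which (\ref{e:clt}) holds has $\dl$ at most $\frac12+\frac1{\sqrt8}\sup_{H\in J}\varsigma_H$.
\end{cor}

\section{Preliminaries}

The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Hausdorff measures}

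We use the following facts (see \cite{Fa}).
\begin{itemize}
\item The Hausdorff dimension of a countable union is the supremum of the dimensions of its members. The same holds for $\dl$.
\item If $F$ can be covered by $Cr^{-1}\ln^\kappa(1/r)$ sets of diameter at most $r$, for a sequence of $r$ tending to $0$, then $\dl F\le\kappa$.
\item (Mass distribution principle.) If $F$ carries a nonzero measure $\mu$ with $\mu(U)\le Cr/\ln^\kappa(1/r)$ for all Borel sets $U$ of small diameter $r$, then $\dl F\ge\kappa$.
\end{itemize}

\subsection{Several results on Gaussian processes}\label{s:gauss}

For a bounded non-random function $\varphi$ with compact support and Fourier transform $\widehat\varphi$ we have (see \cite{PT})
\begin{equation}\label{e:spec}
\E\Big(\int\varphi\,dB^H\Big)^2=\frac{c_H}{2\pi}\int_\R|\widehat\varphi(x)|^2|x|^{1-2H}dx .
\end{equation}

Let $(\xi_k)$ be a centered stationary Gaussian sequence with covariances $\av{e^{ik\omega}g}$, where $g$ is bounded. By \cite{BM},
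\begin{equation}\label{e:BM}
\sqrt N\Big(\frac1N\sum_{k=1}^N\xi_k^2-\av g\Big)\tendsd\mathcal N(0,2\av{g^2}).
\end{equation}
The left-hand side belongs to the second Wiener chaos and has bounded variance, so each of its moments is bounded in $N$.

\section{Properties of the observations}

\subsection{The information bound}

Denote
\[
A_n(h,y)=\sqrt n\,(h,\ y-h\ln n),\qquad z_H=\big(1,-\tfrac12\av{\partial_H\ln f_H}\big).
\]

\begin{lem}\label{l:info}
Let $J\subset(1/2,1)$ be compact. There exist $C$, $n_0$ and $\delta_n\to0$ with the following property. If $n\ge n_0$, $\theta\in J\times\R$ and $Y$ is a function of the observations with $|Y|\le1$, then the first and second derivatives of $G(z)=\E_{\theta+A_n^{-1}z}Y$ are bounded by $C$ on $\{|z|\le1\}$, and
\[
(\nabla G(0)\cdot z_H)^2\le\big(w(H)^{-1}+\delta_n\big)\,\E_\theta Y^2 .
\]
\end{lem}

\begin{proof}
By (\ref{e:Z}), the observations are in a one-to-one correspondence, not depending on $\theta$, with the variables
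\[
U_k=Z_{k/n}-e^{-\beta/n}Z_{(k-1)/n}-\alpha\int_0^{1/n}e^{-\beta u}du=\sigma\int_{(k-1)/n}^{k/n}e^{-\beta(k/n-u)}dB^H_u,\qquad 1\le k\le n.
\]
By (\ref{e:spec}) and self-similarity, this is a centered stationary Gaussian sequence with the spectral density $e^{2\eta}f$, where $\eta=s-H\ln n$ and
\begin{equation}\label{e:f}
f(\omega)=f_{H,n}(\omega)=c_H\sum_{m\in\Z}\frac{|e^{i\omega}-e^{-\beta/n}|^2}{(\omega+2\pi m)^2+\beta^2/n^2}\,|\omega+2\pi m|^{1-2H}.
\end{equation}
The displacement $A_n^{-1}z$ adds $z/\sqrt n$ to $(H,\eta)$.

For $|\omega|\le\pi$ the fraction in (\ref{e:f}) lies between two positive constants if $m=0$, and is at most $C/m^2$ otherwise. Put $a=2H-1$. Uniformly in $n$ and for $H$ in compact subsets of $(1/2,1)$ we obtain
\[
c|\omega|^{-a}\le f\le C|\omega|^{-a},\qquad |\partial_H^if|\le C\big(1+|\ln|\omega||\big)^if,\quad i=1,2.
\]

Let $\mathsf T(g)$ be the $n\times n$ Toeplitz matrix with the symbol $g$. For a real even $g$ put $M(g)=\mathsf T(f)^{-1/2}\mathsf T(fg)\mathsf T(f)^{-1/2}$. Its entries are $\av{gp_j\bar p_kf}$, where $(p_k)$ is an orthonormal basis in $L^2(f)$ of the polynomials in $e^{i\omega}$ of degree less than $n$. Bessel's inequality gives $\tr M(g)^2\le\av{g^2f\sum_k|p_k|^2}$.

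Further, $\sum_k|p_k(\omega)|^2$ is the supremum of $|p(\omega)|^2/\av{|p|^2f}$ over these polynomials. We have $p(\omega)=\av{p\bar D}$ with $D(x)=\sum_{k=0}^{n-1}e^{ik(x-\omega)}$, so the supremum is at most $\av{|D|^2/f}$ by the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{e:trace}
\tr M(g)^2\le n\av{g^2b_n},\qquad b_n=f\cdot\big(\mathsf K_n*(1/f)\big),
\end{equation}
where $\mathsf K_n$ is the Fej\'er kernel. Since $|\cdot|^a$ is subadditive on the circle and $\av{\mathsf K_n|x|^a}\le Cn^{-a}$, we have $b_n(\omega)\le C(1+|n\omega|^{-a})$.

Let $\Sigma$ be the covariance matrix of $(U_k)$ and $p$ its density. Dots will denote derivatives in $z$ along a vector $e=(e_1,e_2)$ of bounded length. The matrices $M_1=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$ and $M_2=\Sigma^{-1/2}\ddot\Sigma\Sigma^{-1/2}$ equal $M(g_1)$ and $M(g_2)$, where
\[
g_1=n^{-1/2}(e_1\partial_H\ln f+2e_2),\qquad |g_2|\le Cn^{-1}\big(1+|\ln|\omega||\big)^2 .
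\]
By (\ref{e:trace}), $\tr M_1^2$ and $\tr M_2^2$ are bounded. With the standard normal vector $\xi=\Sigma^{-1/2}U$,
\[
(\ln p)^{\cdot}=\tfrac12(\xi^\top M_1\xi-\tr M_1),\qquad
(\ln p)^{\cdot\cdot}=\tfrac12(\xi^\top M_2\xi-\tr M_2)-\xi^\top M_1^2\xi+\tfrac12\tr M_1^2 .
\]
Hence $\int|\dot p|$ and $\int|\ddot p|$ are bounded, which proves the first assertion. Also $\dot G^2\le\frac12\tr M_1^2\cdot\E Y^2$.

Finally, take any sequence $H_n\to H$ in $J$ and $e=z_{H_n}$. Then $1/f_{H_n,n}\to1/f_H$ uniformly on the circle, so $b_n(\omega)\to1$ for $\omega\neq0$. Moreover, $\sqrt n\,g_1\to\partial_H\ln f_H-\av{\partial_H\ln f_H}$ for $\omega\neq0$. Dominated convergence in (\ref{e:trace}) gives $\limsup\frac12\tr M_1^2\le1/w(H)$. As $w$ is continuous and $J$ is compact, the second assertion follows.
\end{proof}

\subsection{Filtered quadratic variations}

Let $\Delta^{(2)}Z_k=Z_{(k+1)/n}-2Z_{k/n}+Z_{(k-1)/n}$. For a nonzero real vector $\mathbf c=(c_0,\dots,c_m)$ denote
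\begin{gather*}
\widehat\psi^{\,\mathbf c}_n=\frac12\ln\bigg(\frac1{n-m-1}\sum_{k=1}^{n-m-1}\Big(\sum_{j=0}^mc_j\Delta^{(2)}Z_{k+j}\Big)^2\bigg),\\
g^{\mathbf c}_H(\omega)=\Big|\sum_jc_je^{ij\omega}\Big|^2|e^{i\omega}-1|^2f_H(\omega),\qquad
\psi^{\mathbf c}_n(\theta)=s-H\ln n+\tfrac12\ln\av{g^{\mathbf c}_H}.
\end{gather*}
The variance $\av{g_H^{\mathbf c}}$ is a positive smooth function of $H$. A statistic is given an arbitrary fixed value whenever its formula is undefined.

\begin{lem}\label{l:filter}
(a) Under $\pr_\theta$, $\sqrt n(\widehat\psi_n^{\,\mathbf c}-\psi_n^{\mathbf c}(\theta))\tendsd\mathcal N(0,V_{\mathbf c}(H))$, where $V_{\mathbf c}(H)=\frac12\av{(g_H^{\mathbf c})^2}/\av{g^{\mathbf c}_H}^2$.

(b) For every $H_0$ and $\eps>0$ there is a $\mathbf c$ such that $V_{\mathbf c}<\frac12+\eps$ in a neighbourhood of $H_0$.

(c) There is an estimator $\widetilde\theta_n=(\widetilde H_n,\widetilde s_n)$ such that, for every $\theta$, $|\widetilde\theta_n-\theta|=O_P(n^{-1/2}\ln n)$ and $\widetilde H_n-H=O(n^{-1/3})$ a.s.
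\end{lem}

\begin{proof}
(a) The paths of $Z$ are H\"older continuous of order $1/2$. So the second differences of the drift in (\ref{e:Z}) are a.s.\ $O(n^{-3/2})=o(n^{-H-1/2})$, uniformly in $k$. By Minkowski's inequality, replacing $Z$ by $\sigma B^H$ changes $\widehat\psi_n^{\,\mathbf c}$ by $o(n^{-1/2})$. The filtered second differences of $n^HB^H$ have the bounded spectral density $g_H^{\mathbf c}$, and (\ref{e:BM}) applies.

(b) The function $g=|e^{i\omega}-1|^2f_{H_0}$ is continuous, even, and positive for $\omega\ne0$. Approximate $(g+\delta)^{-1/2}$ uniformly by a cosine polynomial and let $\mathbf c$ be the vector of its Fourier coefficients. Then $g^{\mathbf c}_{H_0}$ is close to $g/(g+\delta)$, which tends to $1$ in $L^2$ as $\delta\to0$. It remains to note that $V_{\mathbf c}$ is continuous.

(c) The vectors $(1)$ and $(1,2,1)$ give the second differences with the steps $1/n$ and $2/n$. The corresponding values of $\av{g^{\mathbf c}_H}$ are $4-4^H$ and $4^H(4-4^H)$. Put
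\[
\widetilde H_n=\big(\widehat\psi_n^{\,(1,2,1)}-\widehat\psi_n^{\,(1)}\big)/\ln2,\qquad
\widetilde s_n=\widehat\psi_n^{\,(1)}+\widetilde H_n\ln n-\tfrac12\ln\big(4-4^{\widetilde H_n}\big).
\]
The first claim follows from (a). The second follows from the moment bounds in subsection \ref{s:gauss} and the Borel--Cantelli lemma.
\end{proof}

\section{Proofs of the main Theorems}

\subsection{Proof of Theorem \ref{t:one}}

We show that the exceptional set $E$ splits into countably many parts that are nearly flat in the coordinates $A_n$ for all large $n$.

\medskip\noindent 1. Let $L_\theta$ be the limit law at $\theta\in E$. Consider the countable family of functions $\varphi(x)=M\sin((x-x_*)/M)$ with $M\in\mathbb N$ and rational $x_*$. Put
\[
\mu(\theta)=\int\varphi\,dL_\theta,\qquad b(\theta)=\int\varphi'\,dL_\theta,\qquad u(\theta)=\int\varphi^2\,dL_\theta .
\]
If $x_*$ is close to the mean of $L_\theta$ and $M$ is large, then $b(\theta)>\sqrt{u(\theta)/w(H)}$. Passing to countably many parts, we may assume that $E$ lies in a compact subset of $\Theta$ and that, for one $\varphi$ and one $c_0>0$,
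\begin{equation}\label{e:gap}
b(\theta)\ge\sqrt{u(\theta)/w(H)}+2c_0,\qquad\theta\in E .
\end{equation}

Fix a large integer $K$ and let $t=1/K$. The constants $C$ below do not depend on $K$. The set $E$ is a countable union of sets $F$ with the following two properties. The functions $\mu$ and $b$ oscillate by at most $t^2$ on $F$. There is an $N$ such that, for $n\ge N$ and $\theta\in F$, the $\pr_\theta$-expectations of $\varphi$, $\varphi'$ and $\varphi^2$ at $T_n(\theta)$ are within $t^2$ of their limits. We may also require that $N\geq n_0$, $1/\ln N\le t$ and $\delta_n\le t^2$ for $n\ge N$.

\medskip\noindent 2. Let $\theta\in F$, $n\ge N$ and $G(z)=\E_{\theta+A_n^{-1}z}\,\varphi(T_n(\theta))$. Suppose that $\theta'\in F$ and that $z=A_n(\theta'-\theta)$ satisfies $|z|\le t$. The difference $T_n(\theta)-T_n(\theta')$ equals $z_1$ or $z_1+z_2/\ln n$, so it is $z_1+O(t^2)$. Taylor's formula for $\varphi$ gives
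\[
G(z)=\mu(\theta')+z_1b(\theta')+O(t^2)=G(0)+z_1b(\theta)+O(t^2).
\]
By Lemma \ref{l:info}, applied to $\varphi/M$, we also have $G(z)=G(0)+\nabla G(0)\cdot z+O(t^2)$. Therefore the linear form $\Lambda(z)=b(\theta)z_1-\nabla G(0)\cdot z$ satisfies $|\Lambda(z)|\le Ct^2$ at all such points $z$. On the other hand, Lemma \ref{l:info} and (\ref{e:gap}) show that for large $K$
\[
\Lambda(z_H)\ge b(\theta)-\sqrt{(u(\theta)+t^2)(w(H)^{-1}+t^2)}\ge c_0 .
\]
Since $z_H$ is bounded, the norm of $\Lambda$ is bounded below. So the points $z$ lie in a rectangle with the sides $2t$ and $Ct^2$.

\medskip\noindent 3. Denote $\mathcal B_n(\theta)=\{\theta':|A_n(\theta'-\theta)|\le t\}$. We have $\|A_{K^2n}A_n^{-1}\|\le K(1+2\ln K)$. The rectangle can be covered by $CK\ln^2K$ squares of diameter $t^2/(1+2\ln K)$. Consequently, $F\cap\mathcal B_n(\theta)$ is covered by $CK\ln^2K$ sets $\mathcal B_{K^2n}(\theta_i)$ with $\theta_i\in F$.

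Start with a finite cover of $F$ at $n=N$ and repeat this step $j$ times. We obtain $O((CK\ln^2K)^j)$ sets of Euclidean diameter $O(jK^{-j})$. Thus the Hausdorff dimension of each $F$, and hence of $E$, is at most $\ln(CK\ln^2K)/\ln K$. Letting $K\to\infty$ completes the proof.

\subsection{Proof of Theorem \ref{t:two}}

\noindent 1. \emph{Necessity.} Fix an estimator and positive numbers $x,\lambda,p$ such that
\begin{equation}\label{e:p}
p<\bar\Phi\big(\sqrt2\,(x+1)/\lambda\big).
\end{equation}
We claim that the set of $\theta$ with $\limsup_n\pr_\theta(|R_n^\star(\theta)|>x)<p$ is a countable union of sets of type $(\star,\lambda)$.

This set is a countable union of sets $F$, relatively compact in $\Theta$, on each of which $\pr_\theta(|R_n^\star(\theta)|>x)\le p$ for all $n\ge N(F)$. It suffices to show that all sufficiently short chords of $F$ satisfy (\ref{e:type}). Suppose that (\ref{e:type}) fails for a sequence of chords $d=\theta'-\theta=(h,y)$ tending to zero. Write $\ell=\ell(d)$ and $\tau=\tau_\star(d,\ell)$. From $|y-h\ell|<|\tau|/\lambda$ we get
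\[
|y|+|h|\ell\le C|\tau|,\qquad c|d|\le|\tau|\le\ell|d| .
\]
Choose $n=\lceil4(x+1)^2/\tau^2\rceil$. Then $\ln n=\ell+O(\ln\ell)$ and $\sqrt n\,|h|=O(1/\ell)$. For $z=A_nd$ it follows that
\[
z_1\to0,\qquad\limsup|z_2|\le2(x+1)/\lambda,\qquad\sqrt n\,|\tau_\star(d,\ln n)|\to2(x+1).
\]
By the last relation, the events $\{|R_n^\star(\theta)|\le x\}$ and $\{|R_n^\star(\theta')|\le x\}$ are eventually disjoint. So there are tests of $\theta$ against $\theta'$ whose two error probabilities add up to at most $2p$.

By Lemma \ref{l:info}, the total variation distance between the laws of the observations under $\theta$ and under $\theta''=\theta+A_n^{-1}(z_1,0)$ tends to zero. The laws of $(U_k)$ under $\theta''$ and $\theta'$ differ only by the scale factor $e^{z_2/\sqrt n}$. Pass to a subsequence on which $z_2\to\zeta$. Under $\theta''$ the log-likelihood ratio is
\[
-\sqrt n\,z_2+\tfrac12\big(1-e^{-2z_2/\sqrt n}\big)\chi_n^2\tendsd\mathcal N(-\zeta^2,2\zeta^2).
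\]
The least sum of the error probabilities is the expected minimum of $1$ and the likelihood ratio. It therefore tends to $2\bar\Phi(|\zeta|/\sqrt2)\ge2\bar\Phi(\sqrt2(x+1)/\lambda)$. This contradicts (\ref{e:p}) and proves the claim.

Let (\ref{e:valid}) hold on $E$ and let $\lambda>\sqrt{2v}$. For large $x$ we have $2\bar\Phi(x/\sqrt v)<\bar\Phi(\sqrt2(x+1)/\lambda)$. Taking $p$ between these numbers, we obtain $\lambda_\star(E)\le\lambda$. Hence $\frac12\lambda_\star(E)^2\le v_\star(E)$. For the necessity in (b), apply the claim with $p=1/4$ and $\lambda=4(x+1)$ for each $x\in\mathbb N$.

\medskip\noindent 2. \emph{Sufficiency.} Suppose that $E\subset\bigcup_kF_k$, where $F_k$ is of type $(\star,\lambda_k)$. Fix $\eps>0$ and put $\lambda_k'=\lambda_k+\eps$. The type is preserved under taking subsets and closures. So, after a further subdivision, we may assume that the $F_k$ are compact subsets of $\Theta$. By Lemma \ref{l:filter}(b) we may also assume that $V_{\mathbf c(k)}<\frac12+\eps$ on $F_k$ for some vector $\mathbf c(k)$.

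Let $t_n(\theta)=s$ if $\star=\sigma$, and $t_n(\theta)=H\ln n$ if $\star=H$. Put $\rho_n=n^{-1/2}\ln^2n$. Fix $k$ and write $\psi_n=\psi_n^{\mathbf c(k)}$. We show that, for large $n$ and all $\theta,\theta'\in F_k$ with $|\theta'-\theta|\le2\rho_n$,
\begin{equation}\label{e:lip}
|t_n(\theta')-t_n(\theta)|\le\lambda_k'|\psi_n(\theta')-\psi_n(\theta)|+\frac1{\sqrt n\ln n}.
\end{equation}
This is clear if $d=\theta'-\theta=(h,y)$ is shorter than $n^{-1/2}\ln^{-2}n$. Otherwise $\ell(d)=(1+o(1))\ln n$ uniformly, and (\ref{e:type}) gives $|h|\ell(d)\le(1+\lambda_k)|y-h\ell(d)|$. Hence
\[
\psi_n(\theta')-\psi_n(\theta)=y-h\ln n+O(|h|)=(1+o(1))\,(y-h\ell(d)).
\]
Likewise $|t_n(\theta')-t_n(\theta)|\le(\lambda_k+o(1))|y-h\ell(d)|$, and (\ref{e:lip}) follows.

Let $\mathcal D_n$ be the open disc of radius $\rho_n$ around $\widetilde\theta_n$, and let $\widehat k$ be the least $k$ such that $F_k$ meets $\mathcal D_n$. Define
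\[
\widehat t_n=\inf\Big\{t_n(\theta')+\lambda'_{\widehat k}\,\big|\widehat\psi_n^{\,\mathbf c(\widehat k)}-\psi_n^{\mathbf c(\widehat k)}(\theta')\big|:\ \theta'\in F_{\widehat k}\cap\mathcal D_n\Big\}.
\]
The infimum can be restricted to a countable dense subset of $F_{\widehat k}$, so $\widehat t_n$ is measurable. The estimator is $\widehat s_n=\widehat t_n$ or $\widehat H_n=\widehat t_n/\ln n$, respectively.

Let $\theta\in E$, and let $k$ be the least index with $\theta\in F_k$. The sets $F_1,\dots,F_{k-1}$ are at a positive distance from $\theta$. By Lemma \ref{l:filter}(c), with probability tending to one we have $\theta\in\mathcal D_n$ and $\widehat k=k$. On this event, bound $\widehat t_n$ from above by taking $\theta'=\theta$, and from below by (\ref{e:lip}) and the triangle inequality. We get
\[
|R_n^\star(\theta)|\le\lambda_k'\sqrt n\,\big|\widehat\psi_n^{\,\mathbf c(k)}-\psi_n^{\mathbf c(k)}(\theta)\big|+1/\ln n .
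\]
By Lemma \ref{l:filter}(a), (\ref{e:valid}) holds at $\theta$ with $v=(\lambda_k+\eps)^2(\frac12+\eps)$. This proves the sufficiency in (b). Taking all $\lambda_k$ equal and letting $\eps\to0$ gives $v_\star(E)\le\frac12\lambda_\star(E)^2$.

\subsection{Proof of Theorem \ref{t:three}}

Let $0<a<b$. We say that a set of diameter at most $1/2$ \emph{avoids $(a,b)$} if none of its chords has $h\neq0$ and $a\ell(d)<y/h<b\ell(d)$. For $\lambda>1$, solving (\ref{e:type}) for $y/h$ shows that
\begin{itemize}
\item a set is of type $(\sigma,\lambda)$ if and only if it avoids $\big(\frac\lambda{\lambda+1},\frac\lambda{\lambda-1}\big)$;
\item a set is of type $(H,\lambda)$ if and only if it avoids $\big(1-\frac1\lambda,1+\frac1\lambda\big)$.
\end{itemize}
In both cases $b/(b-a)=(1+\lambda)/2$.

\medskip\noindent\emph{Upper bounds.} Let $v_\star(E)\le v$. By Theorem \ref{t:two}, $E$ is a countable union of sets of type $(\star,\lambda)$ for every $\lambda>\max\{1,\sqrt{2v}\}$. Proposition \ref{p:upper} gives $\dl E\le\max\{1,(1+\sqrt{2v})/2\}$.

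If $\star=H$ and $v<1/2$, we can take $\lambda<1$ in Theorem \ref{t:two}. Then (\ref{e:type}) implies
\begin{equation}\label{e:graph}
|h|\le\frac\lambda{1-\lambda}\,\frac{|y|}{\ell(d)} .
\end{equation}
So each piece of $E$ lies on the graph of a Lipschitz function of $s$, and $\dl E=0$.

\medskip\noindent\emph{Examples.} Let $v>1/2$ and $\lambda=\sqrt{2v}$. Proposition \ref{p:lower} provides sets of type $(\star,\lambda)$ whose $\dl$ tends to $(1+\lambda)/2$. Their union has $\dl=(1+\lambda)/2$, and it has $v_\star\le v$ by Theorem \ref{t:two}.

The curve of Proposition \ref{p:curve} is a finite union of sets of type $(\sigma,\lambda)$ for every $\lambda>0$, and of sets of type $(H,\lambda)$ for every $\lambda>1$. So it has $v_\sigma=0$ and $v_H\le1/2$. This settles the case $\star=\sigma$, $v\le1/2$ and the case $\star=H$, $v=1/2$. In the remaining case a single point suffices.

\subsection{Proof of Corollary \ref{c:plug}}

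The set in (a) has $v_H=0$, so it is a countable union of bounded sets satisfying (\ref{e:graph}). Each of them has at most one point with a given $s$. If we cut its range of $s$ into $O(1/r)$ intervals of length $r$, then by (\ref{e:graph}) $H$ varies by $O(r/\ln(1/r))$ over each interval. So its projection on the $H$-axis is a null set.

For the converse, enumerate the given values and let $\widehat H_n$ be the first one within $n^{-1/4}$ of $\widetilde H_n$. If $H$ is among these values, then by Lemma \ref{l:filter}(c) a.s.\ $\widehat H_n=H$ for all large $n$.

For (b), note that (\ref{e:clt}) gives $R_n^\sigma(\theta)\tendsd\mathcal N(0,\varsigma_H^2/4)$. Apply Theorem \ref{t:three} with $v=\sup_J\varsigma_H^2/4\ge1/2$.

\section*{Appendix}

\subsubsection*{Sets avoiding a turning cone}

For $\eps>0$ put $\ell_j=(1+\eps)^j$ and $r_j=e^{-\ell_j/2}$. Thus $r_{j+1}=r_j^{1+\eps}$, and $\ell(d)=\ell_j$ when $|d|=r_j$. For $0<a'<b'$ define the linear forms
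\[
P_j(h,y)=b'\ell_jh-y,\qquad Q_j(h,y)=a'\ell_jh-y,
\]
and let $\kappa'=b'/(b'-a')>1$. The slope of $d$ is outside $(a'\ell_j,b'\ell_j)$ if and only if $P_j(d)Q_j(d)\ge0$. Direct computation gives
\begin{gather}
P_{j+1}=P_j+\eps\kappa'(P_j-Q_j),\qquad Q_{j+1}=Q_j+\eps(\kappa'-1)(P_j-Q_j),\label{e:turn}\\
c|d|\le|P_j(d)|+|Q_j(d)|\le C\ell_j|d| .\label{e:norm}
\end{gather}
Constants may depend on $\eps,a',b'$, but not on $j$.

\begin{prop}\label{p:upper}
If $F$ avoids $(a,b)$, then $\dl F\le b/(b-a)$.
\end{prop}

\begin{proof}
Take $a'=a(1+\eps)^2$ and $b'=b/(1+\eps)$, with $\eps$ so small that $a'<b'$ and $\eps(\kappa'-1)<1$. For a given large $j$, call a chord of $F$ \emph{long} if $r_{j+2}\le|d|\le r_j$, and \emph{short} if $|d|<r_{j+2}$.

The slope of a long chord is outside $(a\ell_{j+2},b\ell_j)$. This interval contains $(a'\ell_i,b'\ell_i)$ for $i=j,j+1$, so $P_iQ_i\ge0$ for both indices. Orient the chord so that $P_j,Q_j\ge0$. Then $Q_{j+1}>0$ by (\ref{e:turn}), and therefore $P_{j+1}\ge0$. Using (\ref{e:turn}) again, we obtain for long chords
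\begin{equation}\label{e:long}
|P_{j+1}|\le(1+\eps\kappa')|P_j|,\qquad|Q_{j+1}|\le|Q_j|+\eps\kappa'|P_j| .
\end{equation}
For short chords, $|P_{j+1}|$ and $|Q_{j+1}|$ are at most $e_j=C\ell_jr_{j+2}$.

We construct finite partitions of $F$ into cells of diameter at most $r_j$, starting from any such partition for some large $j$. Let $N_j$ be the number of cells. Let $p_j$ and $q_j$ be the sums over the cells of the oscillations of $P_j$ and $Q_j$.

To pass to $j+1$, cut each cell into slabs on which $P_{j+1}+Q_{j+1}$ lies in consecutive intervals of length $cr_{j+1}$, and discard the empty slabs. For a long chord within a slab, $|P_{j+1}|+|Q_{j+1}|=|P_{j+1}+Q_{j+1}|\le cr_{j+1}$. By (\ref{e:norm}) the slabs have diameter at most $r_{j+1}$ if $c$ is small. By (\ref{e:long}) and $e_j=o(r_{j+1})$,
\begin{equation}\label{e:N}
N_{j+1}\le CN_j+C(p_j+q_j)/r_{j+1}.
\end{equation}

Consider a chord from one slab to a later slab of the same cell. It has $P_{j+1},Q_{j+1}\ge0$ if it is long, and $P_{j+1},Q_{j+1}\ge-e_j$ if it is short. So the supremum of $P_{j+1}$ over a slab exceeds its infimum over the next slab by at most $e_j$. If a cell has $m$ slabs, the sum of their oscillations thus exceeds the oscillation over the cell by at most $(m-1)e_j$. The same holds for $Q_{j+1}$. Together with (\ref{e:long}) and the bound for short chords this gives
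\[
p_{j+1}\le(1+\eps\kappa')p_j+N_{j+1}e_j,\qquad q_{j+1}\le q_j+\eps\kappa'p_j+N_{j+1}e_j .
\]

Put $W_j=p_j+\eps q_j+N_jr_j^{1+\eps/2}$. By (\ref{e:N}), $N_{j+1}r_{j+1}\le CW_j$. Hence $N_{j+1}e_j$ and $N_{j+1}r_{j+1}^{1+\eps/2}$ are $o(W_j)$, and
\[
W_{j+1}\le\big(1+\eps(1+\eps)\kappa'+o(1)\big)W_j .
\]
For $\kappa>(1+\eps)\kappa'$ the factor is eventually at most $1+\eps\kappa\le(1+\eps)^\kappa$. Thus $N_jr_j\le C\ell_j^\kappa$, and $\dl F\le\kappa$. It remains to let $\eps\to0$.
\end{proof}

\begin{prop}\label{p:lower}
For every $\kappa_0<b/(b-a)$ there is a compact set $F\subset\Theta$ that avoids $(a,b)$ and has $\dl F\ge\kappa_0$.
\end{prop}

\begin{proof}
Choose $\kappa$ with $\max\{1,\kappa_0\}<\kappa<b/(b-a)$. Take $a'=a/(1+\eps)^2$, $b'=b(1+\eps)$ and $\gamma=1+\eps\kappa$. Let $\eps$ be so small that $\kappa'>\kappa$ and $\kappa_1:=\ln\gamma/\ln(1+\eps)>\kappa_0$.

The vectors $\mathbf e_j=(b'-a')^{-1}(1/\ell_j,\,a')$ satisfy $P_j(\mathbf e_j)=1$ and $Q_j(\mathbf e_j)=0$. By (\ref{e:turn}),
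\[
P_{j+1}(\mathbf e_j)=1+\eps\kappa'>\gamma,\qquad Q_{j+1}(\mathbf e_j)=\eps(\kappa'-1)>0 .
\]
For $\theta_0\in\Theta$ and a large $j_0$ put
\[
F=\Big\{\theta_0+\sum_{j\ge j_0}k_jr_{j+1}\mathbf e_j:\ k_j\in\{0,1,\dots,N_j-1\}\Big\},\qquad N_j=\lfloor\gamma r_j/r_{j+1}\rfloor .
\]
This is a compact subset of $\Theta$ of diameter at most $1/2$.

Consider two digit sequences that first differ at the index $j$. Up to sign, the difference of the corresponding points is
\[
d=kr_{j+1}\mathbf e_j+x\mathbf e_{j+1}+O(r_{j+2}),\qquad1\le k<N_j,\quad|x|\le\gamma r_{j+1}.
\]
Therefore
\begin{align*}
P_{j+1}(d)&\ge(1+\eps\kappa'-\gamma)r_{j+1}-C\ell_jr_{j+2}\ge cr_{j+1},\\
Q_{j+1}(d)&\ge\eps(\kappa'-1)r_{j+1}-C\ell_jr_{j+2}>0 .
\end{align*}
By (\ref{e:norm}), $cr_{j+1}/\ell_j\le|d|\le Cr_j$, so
\begin{equation}\label{e:sep}
r_{j+2}<|d|<r_{j-1}.
\end{equation}
The slope of $d$ is outside $(a'\ell_{j+1},b'\ell_{j+1})=(a\ell_{j-1},b\ell_{j+2})$. By (\ref{e:sep}) this interval contains $(a\ell(d),b\ell(d))$. Thus $F$ avoids $(a,b)$.

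Let $\mu$ be the measure on $F$ under which the digits are independent and uniform. A cylinder of rank $j$ is obtained by fixing $k_{j_0},\dots,k_j$. Since $\sum_ir_{i+1}/r_i<\infty$, its mass is
\[
\prod_{i=j_0}^jN_i^{-1}\le Cr_{j+1}\gamma^{-j}.
\]
Let $U$ have diameter $r\in[r_{j+1},r_j)$ with $j$ large. By (\ref{e:sep}) it meets at most one cylinder of rank $j-2$.

Within a cylinder of rank $i-1$, the cylinders of rank $i$ have projections on the $s$-axis of diameter at most $Cr_{i+1}$. These projections are translates of one another by distinct multiples of $a'r_{i+1}/(b'-a')$. So $U$ meets at most $C(1+r/r_{i+1})$ of these cylinders. Applying this with $i=j-1$ and $i=j$, we see that $U$ meets at most $Cr/r_{j+1}$ cylinders of rank $j$. Hence
\[
\mu(U)\le Cr\gamma^{-j}=Cr\ell_j^{-\kappa_1}\le Cr/\ln^{\kappa_1}(1/r).
\]
The mass distribution principle completes the proof.
\end{proof}

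\subsubsection*{A curve with flat chords}

\begin{prop}\label{p:curve}
There is a bounded continuous function $g$ on $(1/2,1)$ whose graph $\{s=g(H)\}$ has $\dl\ge1$ and whose chords satisfy $|y|=o(|h|\ell(d))$ uniformly as $d\to0$.
\end{prop}

\begin{proof}
Put $\rho_j=2^{-4^j}$, $m_j=4^j/j$, $u_j=m_j\rho_j$ and
\[
g(H)=\sum_{j\ge4}m_j\dist(H,2\rho_j\Z).
\]
Let $g_j$ be the partial sum up to the index $j$. Since $3\le m_{j+1}/m_j\le4$, the function $g_j$ is linear on each cell of the grid $\rho_j\Z$, with a slope between $m_j/2$ and $3m_j/2$ in absolute value. Moreover, $0\le g-g_j\le2u_{j+1}$.

If $\rho_{j+1}\le|h|<\rho_j$, then $|y|\le\frac32m_j|h|+2u_{j+1}\le10m_j|h|$. For large $j$ this also gives $\ell(d)\ge4^j$. So $|y|\le10|h|\ell(d)/j$, which proves the assertion about the chords.

Let $U$ have diameter $r\in[u_{j+1},u_j)$ with $j$ large, and let $I=\{H:(H,g(H))\in U\}$. Since $u_j<\rho_{j-1}$, the set $I$ meets at most two cells of the grid $\rho_{j-1}\Z$. On $I$ the oscillation of $g_{j-1}$ is at most $3u_j$. So the part of $I$ in each of these cells has diameter at most $6u_j/m_{j-1}\le24\rho_j$. Thus $I$ meets a bounded number of cells of the grid $\rho_j\Z$.

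On $I$ the oscillation of $g_j$ is at most $3r$. Hence the Lebesgue measure of $I$ is at most $Cr/m_j$. As $\ln(1/r)\le4^{j+1}$, this is at most $C_\kappa r/\ln^\kappa(1/r)$ for every $\kappa<1$. Apply the mass distribution principle to the image of the Lebesgue measure on the graph.
\end{proof}

\end{document}
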